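# Distributed Online Convex Optimization with Relocated Streams: The Covering Radius Replaces the Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed online convex optimization with an $\omega$-contractive compressor, the best known regret is $\tilde O(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$, where $\rho$ is the spectral gap of the network. The matching lower bound lets the adversary decide where every stream of losses is observed. We determine what happens when part of this power is removed. Before the game, a chosen set of learners, called probes, receives uniformly random streams. An oblivious adversary still chooses all losses and places all other streams.

Let each of the $n$ learners host $s$ streams, and let $h$ be the largest distance from a learner to its nearest probe. For every connected graph and every probe set, we show that the minimax regret is $\tilde\Theta(ns\sqrt{\tau T})$ for convex losses and $\tilde\Theta(ns\tau)$ for strongly convex losses, where
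$$\tau=1+\frac{h+1/s}{\omega}.$$
Thus relocating any fixed fraction of the streams, once, removes the topology from the regret. If all streams are placed at random and $s\ge1/\omega$, the compression factor disappears as well. The upper bounds hold with high probability for all learners, at every horizon, for non-smooth losses, with one compressed vector per learner per round.

## 1 Introduction

In distributed online convex optimization (D-OCO), $n$ learners occupy the nodes of a connected graph $\mathcal G$. We let each learner host $s\ge1$ *streams*. A stream is a sequence of convex losses $f_{1,a},\dots,f_{T,a}$, such as the feedback of one client. There are $N=ns$ streams, and the usual model is $s=1$. In round $t$, learner $i$ picks $\mathbf x_i(t)\in\mathcal X\subseteq\mathbb R^d$, observes the current losses of its own streams, and sends one compressed vector to its neighbors. Its regret is
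$$R(T,i)=\sum_{t=1}^T\sum_{a=1}^Nf_{t,a}(\mathbf x_i(t))-\min_{\mathbf x\in\mathcal X}\sum_{t=1}^T\sum_{a=1}^Nf_{t,a}(\mathbf x).$$

For convex losses and $s=1$, Yang et al. (2026a) give an upper bound of $\tilde O(\omega^{-1/2}\rho^{-1}n\sqrt T)$ and a lower bound of $\Omega(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$. Yang et al. (2026b) close this gap. On a cycle, the resulting regret is about $\sqrt{n/\omega}$ times that of a central server.

The hard instance of Yang et al. (2026a) gives zero losses to every learner near learner 1 and puts all informative losses far away. It therefore relies on the adversary controlling *where* each stream is observed. A system that assigns clients to servers can weaken this control at a one-time cost, by reassigning some clients at random. This raises the question: *how many streams must be relocated, and to which learners, before the network and the compressor stop mattering?*

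**Results.** We answer this question up to logarithmic factors for every graph and every choice of receiving learners, which we call probes. The graph enters the minimax regret only through the covering radius $h$ of the probes (Theorems 3.1–3.4). There are three consequences.

- With $k$ well-chosen probes, the role of $\rho^{-1/2}$ is taken by the $k$-center radius of the graph. This radius has order $n/k$ on a cycle and $\sqrt{n/k}$ on a square grid.
- Every connected graph has $k$ nodes with $h<n/k$ (Meir and Moon, 1975). Making an $\epsilon$ fraction of the learners probes therefore gives regret $\tilde O(N\sqrt{T/(\epsilon\omega)})$ on every network.
- If all learners are probes and $s\ge1/\omega$, the regret is $\tilde O(N\sqrt T)$, the rate of a central server without compression.

**Table 1.** Regret with compressed communication. The first three rows have $s=1$. The last two require an oblivious adversary.

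| Source | Placement of streams | Convex | Strongly convex |
|---|---|---|---|
| Yang et al. (2026a) | arbitrary | $\tilde O(\omega^{-1/2}\rho^{-1}n\sqrt T)$ | $\tilde O(\omega^{-1}\rho^{-2}n)$ |
| Yang et al. (2026b) | arbitrary | $\tilde O(\omega^{-1/2}\rho^{-1/4}n\sqrt T)$ | $\tilde O(\omega^{-1}\rho^{-1/2}n)$ |
| **This work** | random at the probes only | $\tilde\Theta(\omega^{-1/2}(h+1)^{1/2}n\sqrt T)$ | $\tilde\Theta(\omega^{-1}(h+1)n)$ |
| **This work** | random, $s\ge1/\omega$ | $\tilde\Theta(N\sqrt T)$ | $\tilde\Theta(N)$ |

**Techniques.** A learner can estimate recent global losses from nearby probes, and older ones from more distant probes. The difficulty is that the sample is drawn once and used for all $T$ rounds. The iterates come to depend on it, and for general convex losses in high dimension it may then cease to be representative.

We split time recursively, which reduces the regret to errors in computing proximal points. On short intervals, a stability argument controls the dependence on the sample. On long intervals we remove the dependence. Our main tool is a recursive solver that uses the probes to run quickly, although its output equals, with high probability, a point that does not depend on their streams. The same probes can therefore be reused indefinitely.

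**Notation.** Norms are Euclidean and $\Pi$ is the projection onto $\mathcal X$. We write $f_t=\frac1N\sum_af_{t,a}$ and $F_I=\sum_{t\in I}f_t$, and
$$\operatorname{prox}_\phi(\mathbf z)=\arg\min_{\mathbf x\in\mathcal X}\{\phi(\mathbf x)+\tfrac12\|\mathbf x-\mathbf z\|^2\}.$$
The symbol $O$ hides absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log(NTd/\delta)$, where $\delta$ is the failure probability.

## 2 Related Work

### 2.1 D-OCO with Compressed Communication

Wan et al. (2024) obtain nearly tight bounds in terms of $\rho$ under exact communication. Compression is studied by Tu et al. (2022), Yang et al. (2026a,b) and Zhou et al. (2026). The best of these algorithms hold each decision fixed for at least about $\omega^{-1}\rho^{-1/2}$ rounds. They pay for this even when all streams are identical, so relocation does not improve their worst-case regret.

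### 2.2 Data Placement and Reuse of Samples

For offline problems, Neglia et al. (2020), Vogels et al. (2022), Dandi et al. (2022) and Le Bars et al. (2023) show that the spectral gap can be pessimistic when local data are similar or well mixed. Sherman et al. (2021) use stability to analyze online learning when the *temporal* order is random. Here the temporal order is adversarial.

The solver borrows several ideas:

- Preconditioning by a sample comes from DANE (Shamir et al., 2014) and SVRG (Johnson and Zhang, 2013).
- Lee et al. (2017) turn a random partition into independent samples, and transfer data to resolve repetitions. We transfer no data.
- The outer acceleration is that of Catalyst (Lin et al., 2015), and the recursion resembles that of Spielman and Teng (2014).
- Rounding to a randomly shifted grid in order to reuse randomness is due to Saks and Zhou (1999).

The analysis also uses algorithmic stability (Bousquet and Elisseeff, 2002) and moment bounds from exchangeable pairs (Chatterjee, 2007).

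## 3 Main Results

We first state the model, then give the algorithm and its guarantees, and finally the lower bounds.

### 3.1 Preliminaries

**Assumption 1 (Losses).** The set $\mathcal X$ is closed and convex, contains $\mathbf 0$, and has diameter at most $D$. Every $f_{t,a}$ is convex and $G$-Lipschitz on $\mathcal X$. All losses are fixed before the streams are placed.

**Assumption 2 (Placement).** A nonempty set $\mathcal P$ of learners is given. Its $M=s|\mathcal P|$ slots hold a uniformly random ordered sample of distinct streams. The other streams fill the other learners in any way, which may depend on the losses and on this sample.

We put
$$h=\max_i\operatorname{dist}(i,\mathcal P),\qquad \theta=h+1/s,\qquad \tau=1+\theta/\omega .$$
If exactly one learner is not a probe, its streams are a uniformly random set too, and we count it as a probe. Hence $|\mathcal P|\ne n-1$.

**Assumption 3 (Communication).** In each round, each learner chooses one $\mathbf v\in\mathbb R^d$ and sends $\mathcal C(\mathbf v)$ to all its neighbors. Silence counts as $\mathbf v=\mathbf 0$. Conditionally on everything preceding the transmissions of that round, $\mathbb E\|\mathcal C(\mathbf v)-\mathbf v\|^2\le(1-\omega)\|\mathbf v\|^2$.

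Learners know $\mathcal G$, $\mathcal P$ and the problem parameters. They share a random seed that is independent of the placement. Each learner observes its own loss functions in full and may compute proximal points of their sums.

We use two known results.

**Fact 1** (Huang et al., 2022, Lemma 2). *Let $\mathbf c_0=\mathbf 0$ and $\mathbf c_j=\mathbf c_{j-1}+\mathcal C(\mathbf v-\mathbf c_{j-1})$. Then $\mathbb E\|\mathbf c_j-\mathbf v\|^2\le(1-\omega)^j\|\mathbf v\|^2$.*

**Fact 2** (from Schmidt et al., 2011, Proposition 4). *Let $g$ be $\beta$-smooth and $\gamma\beta$-strongly convex on $\mathbb R^d$, with minimizer $\mathbf x^*$. Let $\mathbf y_0=\mathbf x_0$, and suppose that*
$$\|\mathbf x_j-(\mathbf y_{j-1}-\nabla g(\mathbf y_{j-1})/\beta)\|\le\xi,\qquad \mathbf y_j=\mathbf x_j+\tfrac{1-\sqrt\gamma}{1+\sqrt\gamma}(\mathbf x_j-\mathbf x_{j-1}).$$
*Then $\|\mathbf x_J-\mathbf x^*\|\le(1-\sqrt\gamma)^{J/2}\sqrt{2/\gamma}\,\|\mathbf x_0-\mathbf x^*\|+2J\xi/\gamma$.*

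Recall also that $\operatorname{prox}_\phi$ is nonexpansive, and that $\mathbf p=\operatorname{prox}_\phi(\mathbf z)$ satisfies
$$\phi(\mathbf p)+\tfrac12\|\mathbf p-\mathbf z\|^2+\tfrac12\|\mathbf u-\mathbf p\|^2\le\phi(\mathbf u)+\tfrac12\|\mathbf u-\mathbf z\|^2\qquad(\mathbf u\in\mathcal X).\tag{1}$$
In particular, for $\mathbf z\in\mathcal X$, the distance $\|\mathbf p-\mathbf z\|$ is at most the Lipschitz constant of $\phi$.

### 3.2 The Algorithm

Rescale so that $G=D=1$ in the convex case and $G=\mu=1$ in the $\mu$-strongly convex case. In both cases $\mathcal X$ has diameter at most 2. For large absolute constants $H_0$ and $C_0$, set
$$H=\lceil\log_2(NTd/\delta)\rceil+H_0,\quad Z=2^H,\quad K=20H^2,\quad \sigma=1+C_0H^{27}\theta/\omega,\quad \varepsilon_\ell=Z^{10\ell-11H}.$$
Let $[\mathbf v]$ be a nearest point to $\mathbf v$ in the lattice $(\varepsilon_0/\sqrt d)\mathbb Z^d$. Only lattice vectors are transmitted. The sender applies Fact 1 and the receiver rounds to the lattice.

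**Motivation.** A proximal step on $r$ rounds of losses with step size $\eta$ can move a point by $\eta r$. We will see that it suffices to compute it with error about $\eta\sqrt{r\sigma}$. A sample of $r/\sigma$ streams gives this accuracy, and that many probe slots can be reached in far fewer than $r$ rounds.

**Recursive splitting of time.** A *job of size $r$* consists of a center $\mathbf z$, a step size $\eta$, and convex $r$-Lipschitz functions $\phi_1,\dots,\phi_N$, each known to the host of its stream. The task is to approximate the *target* $\operatorname{prox}_{\eta\Phi}(\mathbf z)$, where $\Phi=\frac1N\sum_a\phi_a$, within $\lfloor r/H^2\rfloor$ rounds. Put $\alpha=1+1/H$.

> **Algorithm 1.** $\mathrm{Play}(I,\mathbf z,\eta)$
> 1. If $|I|=1$, play $\Pi(\mathbf z)$ and return.
> 2. Split $I$ into consecutive intervals $A,B,C$ with $|B|=\lfloor|I|/H^2\rfloor$ and $|A|=\lceil(|I|-|B|)/2\rceil$.
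> 3. Run $\mathrm{Play}(A,\mathbf z,\alpha\eta)$.
> 4. Start the job of size $|I|$ with center $\mathbf z$, step size $\alpha\eta$ and $\phi_a=\sum_{t\in A}f_{t,a}$. If $B\neq\emptyset$, run $\mathrm{Play}(B,\mathbf z,(H+1)\eta)$ meanwhile.
> 5. Run $\mathrm{Play}(C,\mathbf z^+,\alpha^2\eta)$, where $\mathbf z^+$ is this learner's output of the job.

Rounds are assigned cyclically to $H$ channels, and each recursion depth has its own channel. A job of size $r$ is handled according to $m=\lfloor r/\sigma\rfloor$. If $m=0$, it returns $\mathbf z$. If $1\le m\le M$, it is *local*. If $m>M$, it is *global*.

**Local jobs.** A simultaneous breadth-first search from the probes splits $\mathcal G$ into trees of depth at most $h$, one per probe. Join these cells into a spanning tree of $\mathcal G$. Contracting the cells gives a tree $\mathcal T$ on the probes, which we root.

For $k$ a power of two, a probe is a *$k$-leader* if it is the root, or if its depth is divisible by $k$ and it has a descendant $k-1$ levels below it. Cutting $\mathcal T$ above every $k$-leader splits the probes, together with their cells, into *$k$-clusters*. We order the probe slots of each cluster, and those of $\mathcal T$, by depth-first search.

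A local job uses the least power of two $k\ge\max\{1,m/s\}$. In each $k$-cluster, let $a_1,\dots,a_m$ be the streams in the first $m$ slots. Their hosts successively compute
$$\mathbf w_j=\operatorname{prox}_{(\eta/j)\phi_{a_j}}\Big(\tfrac1j\mathbf z+\tfrac{j-1}j\mathbf w_{j-1}\Big),\qquad j=1,\dots,m,\tag{2}$$
and $\mathbf w_m$ is broadcast within the cluster.

**Global jobs.** Extend $\phi_a$ to a convex $r$-Lipschitz function on $\mathbb R^d$ and define
$$\varphi_a(\mathbf x)=\min_{\mathbf y\in\mathbb R^d}\Big\{\tfrac\eta m\phi_a(\mathbf y)+\tfrac12\|\mathbf x-\mathbf y\|^2\Big\},\qquad \mathbf g_a(\mathbf x)=[\nabla\varphi_a([\mathbf x])].$$
Each $\varphi_a$ is convex and 1-smooth, so $\|\mathbf g_a-\nabla\varphi_a\|\le\varepsilon_0$. For a multiset $S$ of streams, let $\varphi_S$ and $\mathbf g_S$ denote averages over $S$, and put
$$X(S,\lambda,\mathbf z)=\arg\min_{\mathbf x\in\mathcal X}\{\varphi_S(\mathbf x)+\tfrac\lambda2\|\mathbf x-\mathbf z\|^2\}.$$
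The root probe approximates $X([N],1/m,\mathbf z)$. It uses the network only to evaluate averages $\mathbf g_S$, by broadcasting a point and collecting an exact sum along the spanning tree.

If $M<K$, it performs $mK$ iterations $\mathbf u\leftarrow\Pi\big((m\mathbf u-m\mathbf g_{[N]}(\mathbf u)+\mathbf z)/(m+1)\big)$ from $\mathbf 0$ and broadcasts the result.

Otherwise, let $q=4K^6$ and let $L\ge0$ be the largest integer with $Kq^L\le M$. A *sample tree* has the set $[N]$ at level $L+1$. Each multiset $S$ at level $\ell\ge1$ has $K$ children, each made of $q^{\ell-1}$ independent uniform draws from $S$.

The learners draw such a tree of abstract labels from the shared seed. They list the distinct labels in order of first appearance, scanning levels $0,1,\dots,L$. The $j$-th label is then identified with the stream in the $j$-th slot of $\mathcal T$. Small samples, which are queried most often, thus lie close to the root.

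Let $\lambda_\ell=40/q^\ell$ for $\ell\le L$, let $\lambda_{L+1}=1/m$, and let $\xi_\ell=Z^7\varepsilon_{\ell-1}$. Each call of $\mathrm{Round}_\xi$ draws a fresh uniform shift $U\in[0,1)$ and maps each coordinate $x$ to $b(\lfloor x/b+U\rfloor-U)$, where $b=\xi/\sqrt d$. With a common shift,
$$\|\mathrm{Round}_\xi(\mathbf x)-\mathbf x\|\le\xi,\qquad \Pr[\mathrm{Round}_\xi(\mathbf x)\ne\mathrm{Round}_\xi(\mathbf x')]\le d\|\mathbf x-\mathbf x'\|/\xi .\tag{3}$$

> **Algorithm 2.** $\mathrm{Solve}(S,\mathbf z)$, for $S$ at level $\ell$
> 1. If $\ell=0$, return the result of $K$ iterations $\mathbf u\leftarrow\Pi(\mathbf z-\mathbf g_S(\mathbf u)/40)$ from $\mathbf 0$.
> 2. Set $\gamma=\lambda_\ell/\lambda_{\ell-1}$, $J=\lceil K/\sqrt\gamma\rceil$ and $\mathbf x_0=\mathbf y_0=\mathbf 0$.
> 3. For $j=1,\dots,J$, set $\mathbf x_j=\mathrm{Refine}(S,\gamma\mathbf z+(1-\gamma)\mathbf y_{j-1})$ and define $\mathbf y_j$ as in Fact 2.
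> 4. Return $\Pi(\mathbf x_J)$.
>
> $\mathrm{Refine}(S,\mathbf c)$, for $S$ at level $\ell$ with children $S_1,\dots,S_K$
> 1. Set $\mathbf u_0=\mathbf 0$.
> 2. For $k=1,\dots,K$, set $\mathbf u_k=\mathrm{Solve}\big(S_k,\ \mathbf c-(\mathbf g_S(\mathbf u_{k-1})-\mathbf g_{S_k}(\mathbf u_{k-1}))/\lambda_{\ell-1}\big)$.
> 3. Return $\mathrm{Round}_{\xi_\ell}(\mathbf u_K)$.

The output of the job is $\Pi(\mathrm{Round}_{\xi_{L+2}}(\mathrm{Solve}([N],\mathbf z)))$. The root keeps this point and broadcasts its lattice approximation.

**Overall algorithm.** For convex losses, run $\mathrm{Play}([T],\mathbf 0,\eta)$ with $\eta=1/(H^2\sqrt{\sigma T})$.

For strongly convex losses, use the epochs $E_e=\{2^e,\dots,2^{e+1}-1\}\cap[T]$, and let $U_e=E_{e-2}\cup E_{e-4}\cup\cdots$. Play $\mathbf 0$ in $E_0$ and $E_1$. For each later nonempty epoch, run the following job during $E_{e-1}$ on a spare channel. It has size $2^e$, center $\mathbf 0$, step size $1/|U_e|$ and
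$$\phi_a=\sum_{t\in U_e}\big(f_{t,a}-\tfrac12\|\cdot\|^2\big).$$
With its output $\mathbf z_e$, run $\mathrm{Play}(E_e,\mathbf z_e,2/|U_e|)$.

**Theorem 3.1.** *Under Assumptions 1–3, with probability at least $1-\delta$, every learner $i$ satisfies*
$$R(T,i)\le\tilde O\big(NGD\sqrt{\tau T}\big).$$

**Theorem 3.2.** *If in addition every $f_{t,a}$ is $\mu$-strongly convex, then with probability at least $1-\delta$, every learner $i$ satisfies*
$$R(T,i)\le\tilde O\big(NG^2\tau/\mu\big).$$

**Remark.** There is no burn-in, and $T$ may be smaller than the diameter of $\mathcal G$. The case $h=0$ includes streams drawn independently from any distribution over loss sequences, however heterogeneous the streams are.

**Additional discussion.** The hidden factors are $O(H^{16})$ and $O(H^{32})$, so the theorems identify the minimax rate and do not give a practical method. The algorithm of Yang et al. (2026b) has much smaller logarithmic factors and needs only gradients at the played points.

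### 3.3 Lower Bounds

Like Yang et al. (2026a), we use the compressor that delivers its input with probability $\omega$ and returns $\mathbf 0$ otherwise. We take one coin per round, common to all learners. The bounds hold for each graph and each probe set separately.

**Theorem 3.3.** *There is an absolute constant $c\in(0,1]$ with the following property. Fix any connected graph with $n\ge9$, any probe set, any $s,\omega,G,D$, and $T\ge2(h+1)/\omega$. There are a domain in dimension $d\le T$ and a compressor such that every algorithm has*
$$\mathbb E R(T,i)\ge cNGD\sqrt{\tau T}$$
*for some learner $i$, some linear losses and some placement rule, all satisfying Assumptions 1–3.*

**Theorem 3.4.** *In the same setting, for any $G,\mu>0$, there is a domain on which every algorithm has $\mathbb ER(T,i)\ge c^2NG^2\tau/(8\mu)$ for some learner and some instance with $\mu$-strongly convex losses.*

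**Remark.** Taking $\delta=1/T$ in Theorems 3.1 and 3.2 matches these bounds in $N,T,h,s$ and $\omega$ simultaneously, up to logarithms.

## 4 Extension to Other Communication Limits

The algorithm uses the compressor only to deliver lattice vectors that have $O(dH^2)$-bit descriptions. It does not exploit the infinite precision of real numbers.

**Corollary 4.1.** *Theorems 3.1 and 3.2 also hold in each of the following models.*

1. *Each learner sends $B$ bits per round, with $\omega=\min\{1,B/d\}$.*
2. *Each learner sends one uncompressed vector once every $W$ rounds, with $\omega=1/W$.*

*Proof.* In both models a channel can deliver one such vector in $O(H^3/\omega)$ rounds of the game. This is the only property of the links used in the proofs (see Lemma A.4). ∎

In particular, with $s$ randomly assigned streams per learner, $\lceil T/s\rceil$ communication rounds suffice for regret $\tilde O(NGD\sqrt T)$ on every connected graph.

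## 5 Conclusion

Once the probes hold random streams, the minimax regret of compressed D-OCO depends on the network only through their covering radius, up to logarithmic factors. It remains open whether the same rates can be reached with small logarithmic factors, or with gradient feedback only.

## A Proof of Theorems

### A.1 Proof of Theorem 3.1

We use the normalization of Section 3.2. We may assume $\sigma\le T$, since otherwise both upper bounds follow from $R(T,i)\le2NT$. All step sizes are then at least $Z^{-2}$. The proof rests on four lemmas.

**Lemma A.1.** *Consider $\mathrm{Play}(I,\mathbf z,\eta)$ at one learner, with $\mathbf z$ and all job outputs in $\mathcal X$. For an interval $J$ of the recursion, let $\eta_J$ be its parameter and let $e_J$ be the distance from the output of its job to the target. For all $\mathbf u\in\mathcal X$,*
$$\sum_{t\in I}f_t(\mathbf x(t))\le F_I(\mathbf u)+\frac{\|\mathbf u-\mathbf z\|^2}{2\eta}+\sum_{|J|=1}\frac{\eta_J}2+\sum_{|J|>1}\frac{He_J^2}{2\eta_J}.$$
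*Moreover, $\sum_J\eta_J|J|\le21H\eta|I|$.*

Extend the probe sample to a uniformly random permutation $\pi$ of $[N]$ by adding fictitious slots. Call $\mathbf z(\pi)$ *$\epsilon$-stable* if exchanging any two entries of any $\pi$ moves it by at most $\epsilon$.

**Lemma A.2.** *Suppose that (2) is run on fixed distinct slots with an $\epsilon$-stable center $\mathbf z(\pi)\in\mathcal X$. Then $\mathbf w_m$ is $(\epsilon+4\eta r/m)$-stable. With probability at least $1-1/Z$,*
$$\|\mathbf w_m-\operatorname{prox}_{\eta\Phi}(\mathbf z)\|^2\le32H\eta r(\epsilon+2\eta r/m).$$

**Lemma A.3.** *Consider a global job with a fixed center $\mathbf z$. There is a point $\tilde{\mathbf z}\in\mathcal X$, depending only on the data of the job and the shift of its final rounding (if any), with*
$$\|\tilde{\mathbf z}-\operatorname{prox}_{\eta\Phi}(\mathbf z)\|\le\eta r/\sqrt m+Z^{-2}.$$
*When run with exact delivery of lattice vectors, the root outputs $\tilde{\mathbf z}$ with probability at least $1-Z^{-2}$.*

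**Lemma A.4.** *The $k$-clusters refine the $2k$-clusters, and each has at least $\min\{ks,M\}$ probe slots. Every job finishes in its allotted rounds. With probability at least $1-\delta/3$, all lattice vectors are delivered correctly.*

Define the *nominal run* as follows. Every global job returns $\tilde{\mathbf z}$ to all learners, and every local job executes (2) without lattice rounding. Fix the final shifts of the global jobs.

Each center in this run results from a chain of at most $H$ jobs starting at $\mathbf 0$. Along a chain, sizes do not increase and step sizes do not decrease. Hence all global jobs of a chain come first, and their centers and outputs do not depend on $\pi$. By the refinement property, the center of a local job is the same throughout each of its clusters.

If $m\ge1$, then $r/m\le2\sigma$. By Lemma A.2 and induction along the chain, the center of a local job with step size $\eta$ is $8H\eta\sigma$-stable. There are at most $2T$ jobs, each with at most $n$ clusters. Thus, with probability at least $1-\delta/3$, every local job at every learner satisfies
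$$\|\text{output}-\text{target}\|^2=O(H^2\eta^2r\sigma).\tag{4}$$
Global jobs satisfy (4) by Lemma A.3. Jobs with $m=0$ satisfy it because their error is at most $\eta r$ and $r<\sigma$. Lemma A.1 now gives, for every learner and every $\mathbf u\in\mathcal X$,
$$\sum_{t\in I}f_t(\mathbf x_i(t))\le F_I(\mathbf u)+\frac{\|\mathbf u-\mathbf z\|^2}{2\eta}+O(H^4\sigma\eta|I|).\tag{5}$$
With $I=[T]$ and the stated $\eta$, the nominal regret is $O(NH^2\sqrt{\sigma T})$.

It remains to compare the real run with the nominal one. The nominal center of a global job is independent of the placement and of that job's own randomness. We may therefore apply Lemma A.3 at all nominal centers. By a union bound and Lemma A.4, with probability at least $1-2\delta/3$, all deliveries are correct and the root obtains the nominal output of every global job.

On this event, the remaining discrepancy comes from lattice rounding. Each step of (2) is a nonexpansive map applied to a convex combination. A job therefore increases the largest discrepancy of a center by at most $(T+1)\varepsilon_0$. Every real decision is within $H(T+1)\varepsilon_0\le1/T$ of the nominal one, which adds at most $N$ to the regret.

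Since $\sigma=O(H^{27}\tau)$, undoing the normalization finishes the proof. ∎

### A.2 Proof of Theorem 3.2

For each nonempty epoch with $e\ge2$, we have $2^e/4\le|U_e|\le2^e/3$. Each $f_{t,a}-\frac12\|\cdot\|^2$ is convex and 3-Lipschitz on $\mathcal X$, so the initial job of epoch $e$ is a valid job of size $2^e$. Its target is the minimizer $\mathbf p_e$ of $F_{U_e}$.

Placing this job at the start of a chain preserves the monotonicity of sizes and step sizes. Hence (4), (5) and the comparison of the two runs in Section A.1 still apply.

Let $\Gamma_e=\min_{\mathcal X}F_{U_e}$, with $\Gamma_0=\Gamma_1=0$. Strong convexity and (4) give
$$\tfrac{|U_e|}4\|\mathbf u-\mathbf z_e\|^2\le\tfrac{|U_e|}2\|\mathbf u-\mathbf p_e\|^2+\tfrac{|U_e|}2\|\mathbf z_e-\mathbf p_e\|^2\le F_{U_e}(\mathbf u)-\Gamma_e+O(H^2\sigma).$$
Insert this into (5) and minimize over $\mathbf u$. Since $U_{e+2}=U_e\cup E_e$,
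$$\sum_{t\in E_e}f_t(\mathbf x_i(t))\le\Gamma_{e+2}-\Gamma_e+O(H^4\sigma).$$
This also holds for $e=0,1$, because those epochs contain at most three rounds.

The sum over $e$ telescopes to the minimum loss on the even epochs plus the minimum loss on the odd epochs. That sum is at most $\min_{\mathcal X}F_{[T]}$. Thus $R(T,i)=O(NH^5\sigma)$, and undoing the normalization proves the theorem. ∎

### A.3 Proof of Theorem 3.3

Call a round *open* if its coin delivers the messages. For a block length $L\le T$, let $d=\lfloor T/L\rfloor$, $\beta=D/(2\sqrt d)$ and $\mathcal X=[-\beta,\beta]^d$.

In block $b\le d$, stream $a$ has loss $-Gy_{b,a}x_b$, where $y_{b,a}\in\{-1,0,1\}$. These coefficients are random and independent across blocks. Any remaining losses are zero. With $\Sigma_b=\sum_ay_{b,a}$,
$$R(T,i)=G\sum_{b=1}^d\ \sum_{t\in\text{block }b}\big(\beta|\Sigma_b|-\Sigma_b\,x_{i,b}(t)\big),$$
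and every summand is nonnegative. If each summand has expectation $\Omega(\beta Nw)$ for some number $w>0$, then
$$\mathbb ER(T,i)=\Omega(G\beta NwdL)=\Omega\big(NGD\sqrt{w^2LT}\big).\tag{6}$$
We give three constructions. In each, $\zeta_b$ is a fair sign.

*First construction.* Let $L=1$ and $y_{b,a}=\zeta_b$. The decision precedes $\zeta_b$, so (6) holds with $w^2L=1$.

*Second construction, for $h\ge1$.* We first find two disjoint probe-free balls of the form $\{j:\operatorname{dist}(v,j)<\varrho\}$, with $\varrho\ge h/4$.

If $h=1$, take $\varrho=1$ and two non-probes. If $h\ge2$, take $\varrho=\lfloor(h+1)/3\rfloor$. Center one ball at a node $v$ at distance $h$ from $\mathcal P$. Center the other $2\varrho-1$ steps from $v$ along a shortest path to $\mathcal P$. Its center is at distance at least $h-2\varrho+1\ge\varrho$ from $\mathcal P$.

One of the two balls contains at most half of the non-probes. Let $i$ be its center.

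Declare $\lfloor N/3\rfloor$ fixed streams active. Set $y_{b,a}=\zeta_b$ for these and $y_{b,a}=0$ for the rest. By Markov's inequality, with probability at least $1/3$, at most half of the streams outside the probe sample are active. In that case the placement rule fills the ball around $i$ with inactive streams.

Let $L=\lfloor\varrho/(2\omega)\rfloor+1$. With probability at least $1/2$, fewer than $\varrho$ of the first $L-1$ rounds of block $b$ are open. The two events are independent of each other and of $\zeta_b$. When both occur, the decisions of $i$ in this block do not depend on $\zeta_b$. Each summand therefore has expectation at least $\beta\lfloor N/3\rfloor/6$, and (6) holds with $w^2L\ge h/(8\omega)$.

*Third construction.* Let $L=\lfloor1/(2\omega)\rfloor+1$ and $\kappa=1/(2\sqrt s)$. Given $\zeta_b$, let the $y_{b,a}$ be independent signs with mean $\kappa\zeta_b$. Place the streams independently of these signs, and fix any learner $i$.

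With probability at least $1/2$, none of the first $L-1$ rounds of the block is open. Condition on this event. Then $x=x_{i,b}(t)$ depends on the signs of this block only through the $s$ signs that $i$ hosts. Their sum $\Sigma'$ satisfies $\mathbb E\Sigma'^2\le5s/4$.

The two laws of these $s$ signs, for $\zeta_b=\pm1$, have Hellinger affinity $(1-\kappa^2)^{s/2}$. Their total variation distance is thus at most $\sqrt{1-(1-\kappa^2)^s}\le1/2$, which gives $\mathbb E[\zeta_bx]\le\beta/2$. Consequently,
$$\mathbb E[\beta|\Sigma_b|-\Sigma_bx]\ge\beta N\kappa-\beta\,\mathbb E|\Sigma'|-(N-s)\kappa\,\mathbb E[\zeta_bx]\ge\beta\sqrt s\Big(\frac n4-\frac98\Big)\ge\frac{\beta N}{8\sqrt s}.$$
So (6) holds with $w^2L\ge1/(2s\omega)$.

The largest of the three values of $w^2L$ is at least $\tau/11$. Fixing a realization of the coefficients that attains the average gives a fixed sequence of losses. ∎

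### A.4 Proof of Theorem 3.4

Apply Theorem 3.3 with Lipschitz constant $G/2$ and $D=cG\sqrt{\tau/T}/(2\mu)$, and add the known function $\frac\mu2\|\mathbf x\|^2$ to every loss. Since $\tau\le T$, the new losses are $G$-Lipschitz. The added terms change the regret by at most $NT\mu D^2/2$. Hence
$$\mathbb ER(T,i)\ge\tfrac c2NGD\sqrt{\tau T}-\tfrac12NT\mu D^2=\frac{c^2NG^2\tau}{8\mu}.\qquad∎$$

## B Proof for Supporting Lemmas

### B.1 Proof of Lemma A.1

We use induction on $|I|$. For a single round,
$$f_t(\mathbf z)\le f_t(\mathbf u)+\|\mathbf u-\mathbf z\|\le f_t(\mathbf u)+\frac{\|\mathbf u-\mathbf z\|^2}{2\eta}+\frac\eta2 .$$
Otherwise, let $\mathbf p=\operatorname{prox}_{\alpha\eta F_A}(\mathbf z)$. Apply the induction hypothesis to $A$ with comparator $\mathbf p$, followed by (1). Apply it to $B$ and $C$ with comparator $\mathbf u$. Apart from the error terms of the subintervals, the loss on $I$ is at most
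$$F_I(\mathbf u)+\frac{\|\mathbf u-\mathbf z\|^2-\|\mathbf u-\mathbf p\|^2}{2\alpha\eta}+\frac{\|\mathbf u-\mathbf z\|^2}{2(H+1)\eta}+\frac{\|\mathbf u-\mathbf z^+\|^2}{2\alpha^2\eta}.$$
The first claim follows from
$$\|\mathbf u-\mathbf z^+\|^2\le\alpha\|\mathbf u-\mathbf p\|^2+(H+1)e_I^2,\qquad \frac1\alpha+\frac1{H+1}=1,\qquad \frac{H+1}{\alpha^2}\le H.$$

From one depth to the next, the sum of $\eta_J|J|$ grows by a factor of at most $\alpha^2+(H+1)/H^2\le\alpha^3$. There are fewer than $H$ depths and $\alpha^{3H}<21$, which gives the second claim. ∎

### B.2 Proof of Lemma A.2

Primes denote quantities computed after exchanging two entries of $\pi$. From (2),
$$j\|\mathbf w_j-\mathbf w_j'\|\le\epsilon+(j-1)\|\mathbf w_{j-1}-\mathbf w_{j-1}'\|+2\eta r\,\mathbf 1[a_j\ne a_j'].$$
The indicator is nonzero at most twice. Thus $j\|\mathbf w_j-\mathbf w_j'\|\le j\epsilon+4\eta r$, which proves stability.

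Let $\mathbf p=\operatorname{prox}_{\eta\Phi}(\mathbf z)$, which is $\epsilon$-stable. Put
$$Y_j=j\|\mathbf w_j-\mathbf p\|,\qquad\psi_j(a)=j(\phi_a(\mathbf w_j)-\phi_a(\mathbf p)),\qquad\Delta=2m\epsilon+4\eta r.$$
Then
$$|Y_j-Y_j'|\le\Delta,\qquad|\psi_j(a)-\psi_j'(a)|\le r\Delta,\qquad|\psi_j(a)|\le rY_j.\tag{7}$$

The point $\mathbf w_j$ minimizes the $j$-strongly convex function $\eta\phi_{a_j}+\frac12\|\cdot-\mathbf z\|^2+\frac{j-1}2\|\cdot-\mathbf w_{j-1}\|^2$ over $\mathcal X$. Compare its value with that at $\mathbf p$, and add (1) for $\mathbf p$ with $\mathbf u=\mathbf w_j$. This yields
$$\tfrac{j+1}2\|\mathbf w_j-\mathbf p\|^2\le\tfrac{j-1}2\|\mathbf w_{j-1}-\mathbf p\|^2+\eta\big[(\Phi-\phi_{a_j})(\mathbf w_j)-(\Phi-\phi_{a_j})(\mathbf p)\big].$$
Multiplying by $2j$ and summing gives, for $k\le m$,
$$Y_k^2\le2\eta\sum_{j\le k}\frac1N\sum_{v=1}^N\big[\psi_j(\pi(v))-\psi_j(a_j)\big].\tag{8}$$

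Let $\nu_b=\max_{k\le m}\mathbb EY_k^b$ for even $b\ge0$, with $\nu_0=1$. Fix $j$ and $v$, and exchange slot $v$ with the slot holding $a_j$. This preserves the law of $\pi$, so
$$\mathbb E[\psi_j(a_j)Y_k^b]=\mathbb E[\psi_j'(\pi(v))Y_k'^b].$$
By (7), for every stream $a$,
$$\psi_j(a)Y_k^b-\psi_j'(a)Y_k'^b\le rY_j\,b\Delta\,(Y_k^{b-1}+Y_k'^{b-1})+r\Delta Y_k'^b,$$
where the first term on the right is absent for $b=0$. By Hölder's inequality, the right side has expectation at most $r\Delta(2b+1)\nu_b$.

Multiplying (8) by $Y_k^b$ therefore gives $\nu_{b+2}\le4\eta mr\Delta(b+1)\nu_b$. Hence $\nu_{2H}\le(8H\eta mr\Delta)^H$. By Markov's inequality, $Y_m^2\le16H\eta mr\Delta$ with probability at least $1-2^{-H}$. Dividing by $m^2$ finishes the proof. ∎

### B.3 Proof of Lemma A.3

The function $m\varphi_a$ lies between $\eta\phi_a-\eta^2r^2/(2m)$ and $\eta\phi_a$. Applying (1) to both proximal problems shows that
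$$\|X([N],1/m,\mathbf z)-\operatorname{prox}_{\eta\Phi}(\mathbf z)\|^2\le\eta^2r^2/(2m).\tag{9}$$

If $M<K$, the iteration does not depend on the placement. With exact gradients it contracts towards $X([N],1/m,\mathbf z)$ by the factor $m/(m+1)$. Its final error is at most $2e^{-K/2}+m\varepsilon_0\le Z^{-2}$, so we let $\tilde{\mathbf z}$ be its output.

Now let $M\ge K$. The law of the label tree is invariant under permutations of $[N]$. The probe slots hold a uniformly random sequence of distinct streams, independent of that tree. The resulting tree of *streams* therefore has exactly the law of a sample tree. Since all sums are exact, Algorithm 2 depends on the placement only through this tree.

**Step 1: one sampled subproblem.** Fix $S,\lambda,\mathbf c$. Let $\Psi=\varphi_S+\frac\lambda2\|\cdot-\mathbf c\|^2$ and $\mathbf x^*=X(S,\lambda,\mathbf c)$. Define $W\ge0$ by
$$W(\mathbf x)^2=\mathbb E_{a\sim S}\|\nabla\varphi_a(\mathbf x)-\nabla\varphi_a(\mathbf x^*)\|^2+\lambda\|\mathbf x-\mathbf x^*\|^2.$$
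Smoothness and optimality give $W(\mathbf x)^2\le2(\Psi(\mathbf x)-\Psi(\mathbf x^*))$ on $\mathcal X$. For $\lambda\le40$, the function $W$ is 7-Lipschitz.

Fix $\mathbf u$, and let $S'$ consist of $40/\lambda$ independent draws from $S$. We claim that
$$\hat{\mathbf x}=X\big(S',\lambda,\mathbf c-(\mathbf g_S(\mathbf u)-\mathbf g_{S'}(\mathbf u))/\lambda\big)\quad\text{satisfies}\quad\mathbb EW(\hat{\mathbf x})\le\tfrac12(W(\mathbf u)+\varepsilon_0).\tag{10}$$

Put $\chi_a(\mathbf x)=\varphi_a(\mathbf x)+\langle\mathbf g_S(\mathbf u)-\mathbf g_a(\mathbf u),\mathbf x\rangle$. Then $\hat{\mathbf x}$ minimizes $\chi_{S'}+\frac\lambda2\|\cdot-\mathbf c\|^2$, and this objective has expectation $\Psi$. Replace one draw $a$ of $S'$ by an independent draw $a'$, and call the new minimizer $\hat{\mathbf x}'$. Define
$$Q=\chi_{a'}(\hat{\mathbf x})-\chi_{a'}(\hat{\mathbf x}')+\chi_a(\hat{\mathbf x}')-\chi_a(\hat{\mathbf x}),\qquad\mathbf v=\nabla\chi_{a'}(\hat{\mathbf x})-\nabla\chi_a(\hat{\mathbf x}').$$
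Optimality of $\hat{\mathbf x}$ and symmetry of the draws give
$$\mathbb E\Psi(\hat{\mathbf x})-\Psi(\mathbf x^*)\le\mathbb E[\chi_{a'}(\hat{\mathbf x})-\chi_a(\hat{\mathbf x})]=\tfrac12\mathbb EQ.$$
Strong convexity of the two sampled objectives gives $40\|\hat{\mathbf x}-\hat{\mathbf x}'\|^2\le Q$. Convexity of $\chi_a$ and $\chi_{a'}$ gives $Q\le\|\mathbf v\|\|\hat{\mathbf x}-\hat{\mathbf x}'\|$. Hence $Q\le\|\mathbf v\|^2/40$.

Since $a'$ is independent of $\hat{\mathbf x}$,
$$\mathbb E\|\mathbf v\|^2\le4\,\mathbb E\|\nabla\varphi_{a'}(\hat{\mathbf x})-\mathbf g_{a'}(\mathbf u)\|^2\le8\,\mathbb EW(\hat{\mathbf x})^2+8(W(\mathbf u)+\varepsilon_0)^2.$$
Together these give $\mathbb EW(\hat{\mathbf x})^2\le\frac15\mathbb EW(\hat{\mathbf x})^2+\frac15(W(\mathbf u)+\varepsilon_0)^2$, which implies (10).

**Step 2: induction over the levels.** For large $H_0$, the numbers $d$, $J$, $1/\gamma$ and $1/\lambda_\ell$ are all at most $Z$. Let $n_\ell$ be the number of roundings made during a call of Solve at level $\ell$. We prove the following statement.

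> For every fixed $S$ at level $\ell$ and every fixed $\mathbf z\in\mathbb R^d$, the point $\mathrm{Solve}(S,\mathbf z)$ is within $\varepsilon_\ell$ of $X(S,\lambda_\ell,\mathbf z)$, except with probability $n_\ell Z^{-4}$ over the descendants of $S$ and the shifts.

At level 0, the exact iteration contracts by the factor $1/40$. The error is at most $2\cdot40^{-K}+\varepsilon_0/39\le\varepsilon_0$.

Let $\ell\ge1$, and first consider $\mathrm{Refine}(S,\mathbf c)$ with $\mathbf c$ fixed. Use Step 1 with $\lambda=\lambda_{\ell-1}$. The point $\mathbf u_{k-1}$ depends only on the first $k-1$ subtrees and on earlier shifts. It is independent of $S_k$, so (10) applies. Once $S_k$ is also fixed, the induction hypothesis applies to the call on $S_k$.

Let $\mathcal E_k$ be the event that the first $k$ calls have error at most $\varepsilon_{\ell-1}$. Then
$$\mathbb E[W(\mathbf u_k)\mathbf 1_{\mathcal E_k}]\le\tfrac12\mathbb E[W(\mathbf u_{k-1})\mathbf 1_{\mathcal E_{k-1}}]+8\varepsilon_{\ell-1}.$$
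Since $W(\mathbf u_0)\le14$, we get $\mathbb E[\|\mathbf u_K-\mathbf x^*\|\mathbf 1_{\mathcal E_K}]\le17\sqrt Z\,\varepsilon_{\ell-1}$. By (3), except with probability $(Kn_{\ell-1}+1)Z^{-4}$,
$$\mathrm{Refine}(S,\mathbf c)=\mathrm{Round}_{\xi_\ell}\big(X(S,\lambda_{\ell-1},\mathbf c)\big).\tag{11}$$

Solve calls Refine repeatedly with the *same* subtrees. To handle this, consider the ideal execution in which each of these $J$ calls returns the right side of (11). Its $j$-th input depends only on $S$, $\mathbf z$ and the final shifts of the earlier calls. That input is independent of all descendants of $S$ and of the shifts in the $j$-th call.

We may thus apply (11) at each ideal input. By a union bound, the real and ideal executions coincide except with probability $J(Kn_{\ell-1}+1)Z^{-4}=n_\ell Z^{-4}$.

To analyze the ideal execution, put $\beta=\lambda_{\ell-1}-\lambda_\ell$ and
$$g(\mathbf y)=\min_{\mathbf x\in\mathcal X}\Big\{\varphi_S(\mathbf x)+\tfrac{\lambda_\ell}2\|\mathbf x-\mathbf z\|^2+\tfrac\beta2\|\mathbf x-\mathbf y\|^2\Big\}.$$
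This Moreau envelope is $\beta$-smooth and $\gamma\beta$-strongly convex, and its minimizer is $X(S,\lambda_\ell,\mathbf z)$. Its gradient step is
$$\mathbf y-\nabla g(\mathbf y)/\beta=X(S,\lambda_{\ell-1},\gamma\mathbf z+(1-\gamma)\mathbf y).$$
By (3) and Fact 2, the final error is at most $2\sqrt{2Z}\,e^{-K/2}+2Z^2\xi_\ell\le\varepsilon_\ell$. This completes the induction.

**Step 3: the output.** Define $\tilde{\mathbf z}=\Pi(\mathrm{Round}_{\xi_{L+2}}(X([N],1/m,\mathbf z)))$. Since $L+1\le H$, we have $\xi_{L+2}\le Z^{-2}$, and (9) gives the stated accuracy.

The deterministic count in Section B.4 shows that $n_{L+1}+1=O(K^{11}m)$, which is at most $Z^2$ for large $H_0$. By Step 2 and (3), the output differs from $\tilde{\mathbf z}$ with probability at most $(n_{L+1}+1)Z^{-4}\le Z^{-2}$. ∎

### B.4 Proof of Lemma A.4

**Clusters.** Every $2k$-leader is a $k$-leader, so the partitions are nested. A $k$-cluster contains a downward path of $k$ probes from its leader, unless it is all of $\mathcal T$. This gives the bound on its number of slots.

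A probe at depth $j\ge k-1$ has a $k$-leader ancestor at depth $k\lfloor(j-k+1)/k\rfloor$. Hence each $k$-cluster has depth at most $2k-2$ in $\mathcal T$.

**Cost of local jobs.** A *step* lets each learner send one lattice vector. An edge of $\mathcal T$ corresponds to a path of length at most $2h+1$. Different $k$-clusters are connected and vertex-disjoint, so they work in parallel.

The depth-first walk and the final broadcast take at most $6(k-1)(2h+1)+h$ steps. Since $k-1\le2m/s$, this is $O(\theta m)$. If $\theta m<1$, then $h=0$ and $k=1$, and no communication occurs.

**Cost of global jobs.** A broadcast and a sum over the first $j$ slots of $\mathcal T$ take at most $4\theta j$ steps. Over all streams they take at most $4\theta M$ steps. We measure cost in units of $4\theta$ steps. For $M<K$, the cost is $O(K^2m)$.

Let $M\ge K$. Every label below level $\ell$ also occurs at level $\ell$. So for $\ell\le L$, all level-$\ell$ samples lie in the first $w_\ell=K^{L+1-\ell}q^\ell\le M$ slots.

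Let $c_\ell$ be the cost of Solve at level $\ell$. Then $c_0\le Kw_0$. For $1\le\ell\le L$ we have $JK=2K^5$, and therefore
$$c_\ell\le2K^5(2w_\ell+c_{\ell-1}),\qquad w_{\ell-1}=\frac{w_\ell}{4K^5}.$$
Induction gives $c_\ell\le8K^5w_\ell$.

At the top level, $q^L>M/(Kq)$, so $J=O(K^{9/2}\sqrt{m/M})$. The total cost is
$$O\big(JK(M+c_L)\big)=O\big(K^{11}\sqrt{mM}\big)=O(K^{11}m).$$
Every call of Refine is charged at least one unit, so this also bounds the number of roundings.

**Compression.** Until the first delivery error, every transmitted vector is either a rounded point of $\mathcal X$ or a sum of at most $N$ rounded gradients. Each such gradient has norm at most $\eta r+\varepsilon_0$. By the last claim of Lemma A.1 and our choices of initial step sizes, all these vectors have norm at most $Z^3$.

By Fact 1 and Markov's inequality, $O(H^2/\omega)$ compressed messages bring the error below half the lattice spacing, except with probability $Z^{-2}$. The receiver then recovers the vector exactly. There are at most $nT$ transmissions, so all succeed with probability at least $1-\delta/3$.

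A job that communicates has $\theta m\ge1$ and needs $O(H^{24}\theta m/\omega)$ rounds of its channel. Jobs on the same channel occupy disjoint time intervals. A job of size $r\ge\sigma m$ has at least $\lfloor r/H^3\rfloor$ rounds of its channel available, which suffices when $C_0$ is large. ∎
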